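# Fully Decomposable Problems Have Strong Parallel In-Place Algorithms with Compare-and-Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Obeya, and Shun showed that a problem with their Decomposable Property has a parallel in-place (PIP) algorithm with unchanged work, $O(n^{1-\epsilon})$ auxiliary space, and $O(n^\epsilon\,\mathrm{polylog}(n))$ span. For every $\epsilon$, the product of the last two bounds is at least linear.

In this paper, we remove this tradeoff in the fork-join model with single-word compare-and-swap. We assume that the reduction step works for all batch sizes from $1$ to $n/\mathrm{polylog}(n)$, and that a batch of one element needs $O(\log n)$ words. We convert the reduction into one algorithm with the same asymptotic work and polylogarithmic span under every schedule. The algorithm allocates no heap memory and uses $O(\log n)$ stack words when run sequentially. Under work stealing on $P$ processors it uses $P\cdot\mathrm{polylog}(n)$ words, without knowing $P$. The conversion is deterministic, and needs no order on the elements and no redundancy in the input. It gives linear-work algorithms for ranking doubly linked lists, tree contraction, and stable filter.

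## 1 Introduction

Memory capacity often limits the inputs that a multicore machine can process, and many parallel algorithms need scratch space as large as the input. Gu, Obeya, and Shun [10] proposed two models for algorithms that avoid this cost. A *strong PIP* algorithm has polylogarithmic span and needs only $O(\log n)$ stack words when run sequentially. A *relaxed PIP* algorithm may use $O(n^{1-\epsilon})$ further words and have $O(n^\epsilon\,\mathrm{polylog}(n))$ span.

Their central result is the Decomposable Property [10, Theorem 4.1]. Suppose that a batch of $q$ elements can be removed from a problem using $qr$ work and space and $D$ span, where $r$ and $D$ are polylogarithmic. Repeating this step solves the problem in $O(nr)$ work, $O(qr)$ space, and $O((n/q)D)$ span. Small batches thus give high span, and large batches give high space.

Later work has dealt with this tradeoff in two ways. Hutton and Melrod [12] gave work-efficient strong PIP algorithms for merging and random permutation. Like the partition algorithm of Kuszmaul and Westover [16], these store bits in the relative order of input elements. Hutton and Melrod note that the technique does not seem to apply to list ranking, and leave that problem open. Goodrich and Sridhar [9] process decomposable problems on a synchronous PRAM with a given number $p$ of processors and $O(1)$ words per processor, in $(n/p)\,\mathrm{polylog}(n)$ steps. To our knowledge, no general conversion to the strong PIP model was known.

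The main contribution of this paper is such a conversion, using compare-and-swap (CAS). If the reduction is available for all batch sizes between $q_0$ and $q_1$, we obtain the sequential space of the smallest batch together with the span of the largest, up to additive polylogarithmic terms. Table 1 summarizes the bounds.

| Result | Batch sizes | Span | Sequential space | Space on $P$ processors |
|---|---|---|---|---|
| [10] | one size $q$ | $O((n/q)D)$ | $O(qr+\log n)$ | $O(qr+P\log n)$ |
| Theorem 4.2 | $q_0$ to $q_1$ | $O((n/q_1)D)+\mathrm{polylog}(n)$ | $O(S_0+\log n)$ | $O(q_0r)+P\,\mathrm{polylog}(n)$ |
| Corollary 4.3 | $1$ to $n/\mathrm{polylog}(n)$, with $S_0=O(\log n)$ | $\mathrm{polylog}(n)$ | $O(\log n)$ | $P\,\mathrm{polylog}(n)$ |

*Table 1: All three algorithms take $O(nr)$ work. Here $S_0\le q_0r$ is the sequential space for one smallest batch. The last two rows use CAS.*

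The key idea is that a long sequence of synchronous steps can be carried out by a single parallel loop. Each iteration helps with whichever step is current and leaves after polylogarithmically many instructions, without waiting. If few iterations are active at once, then a small buffer lets the loop finish the whole problem. If the loop does not finish, then many iterations were active at once, and this justifies a larger buffer.

We apply the conversion to random permutation, list contraction and ranking, tree contraction, and filter. The list ranking algorithm answers the question of [12] for the doubly linked format used in [10], in the model with CAS.

The result has limitations. Our space bound on $P$ processors is $P\,\mathrm{polylog}(n)$, whereas strong PIP algorithms whose behavior does not depend on the schedule achieve $O(P\log n)$. The polylogarithmic factors are large, and we have not implemented the conversion.

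## 2 Preliminaries

**Work-Span Model.** We use the binary fork-join model with CAS [5]. A thread may fork two children, and it resumes when both have finished. The instruction $\mathrm{CAS}(x,a,a')$ atomically changes the word $x$ to $a'$ if it holds the *expected value* $a$, and reports whether it did. Words have at least $c\log n$ bits for a sufficiently large constant $c$. Input words may take every possible value.

An *execution* is an interleaving of the instructions of the threads. As in [5], its *work* is the number of instructions, and its *span* is the length of the longest path in the graph formed by program order, forks, and joins. We also charge one unit of work for each word allocated, so work bounds space. We write $L$ for the smallest power of two that is at least $\log_2 n$, and $[m]$ for $\{0,\dots,m-1\}$.

**Parallel primitives.** On $q$ elements, the following take $O(q)$ work and polylogarithmic span, deterministically and not in place: scan, pack, list ranking with prefix sums [2], all nearest smaller values [4], and sums along root paths in a binary forest, using Euler tours [13]. Bitonic sort takes $O(\log^2 q)$ steps on $q$ processors [13]. Our PRAM allows concurrent reads and writes, and an arbitrary writer wins.

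**Dispersers.** For any constant error and any threshold $K\le n$, Ta-Shma, Umans, and Zuckerman construct an explicit disperser with $n$ left vertices, degree $\mathrm{polylog}(n)$, and at least $K/\mathrm{polylog}(n)$ right vertices. We use it in the following form.

**Theorem 2.1 ([21]).** *There are $d,\lambda_0=\mathrm{polylog}(n)$ such that, for every $M\le n$, there are $Y\ge 2M$ and a function $\Gamma:[n]\times[d]\to[Y]$ with the following properties. The function is computable in $\mathrm{polylog}(n)$ time, and $|\Gamma(I\times[d])|\ge 7Y/8$ for every $I\subseteq[n]$ with $|I|\ge\lambda_0M$.*

## 3 Models for Parallel In-Place Algorithms

### 3.1 The Strong PIP Model and Width

**Definition 3.1 (Strong PIP [10]).** A fork-join algorithm is *strong PIP* if it has polylogarithmic span, allocates no heap memory, and uses $O(\log n)$ words of stack when run sequentially.

A stack frame is accessible only to its thread and that thread's descendants. Our algorithms respect this rule.

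When the computation may depend on the schedule, Definition 3.1 says little about parallel runs. For example, an algorithm could allocate linear space as soon as it notices a second processor. We therefore bound the space of every execution in terms of its concurrency.

**Definition 3.2 (Width).** A thread is *live* from its first instruction to its last. The *width* of an execution is the maximum, over time, of the number of live threads that have no live child.

A sequential run has width $1$. By the busy-leaves property, work stealing on $P$ processors gives width at most $P$ [6].

### 3.2 Relationship to Previous Work

**Choosing the batch size.** If $P$ is known, one can run the algorithm of [10] with $q=P\,\mathrm{polylog}(n)$, much as in [9]. This is fast on $P$ processors, but its span is $n/(P\,\mathrm{polylog}(n))$, and it has a global synchronization after every batch. Our algorithm has polylogarithmic span at every width. The idea of allocating memory only when concurrency is observed appears in Tang's matrix multiplication algorithms [20].

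**Asynchronous simulation.** Running synchronous steps on unreliable or asynchronous processors is a classic topic [15, 17]. Our task allocation is a variant of the To-Do Tree of Alistarh et al. [1], and expanders were used for this problem by Chlebus and Kowalski [8]. We update counters by the double refresh technique used in [14]. We give a full analysis, because our workers are short-lived and the shared space must be far smaller than their total number.

**Delayed writes.** A delayed CAS can succeed wrongly if its location returns to an earlier value. Helping schemes usually prevent this with a version tag on each location (e.g., [3]), but tagging the input would take linear space. We instead combine hazard pointers [18], the temporary replacement of values by pointers [11], and the back-pointer test of sparse sets [7].

## 4 Decomposable Property

We first state the property of [10] for a range of batch sizes. An instance is stored in an array $A$ of $O(n)$ words. We treat $O(\log n)$ control words in the root's frame as part of $A$. One of them holds the *remaining size*, which is initially $n$.

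**Definition 4.1.** Let $r,D=\mathrm{polylog}(n)$ and $q_0\le q_1\le n$ be positive integers. A problem is *$(r,D)$-decomposable on $[q_0,q_1]$* if there is a fork-join procedure $\mathrm{Reduce}(q)$, for $q_0\le q\le q_1$, with the following properties.

1. In every execution, a call lowers the remaining size $m$ by $\min(q,m)$, using at most $qr$ work and $D$ span.
2. Its auxiliary memory is stack-allocated and is freed on return. A shared buffer may be placed in the caller's frame.
3. When the remaining size reaches zero, after any sequence of batch sizes, $A$ holds a correct output.

We write $S_0\le q_0r$ for the sequential space of $\mathrm{Reduce}(q_0)$. The problem is *fully decomposable* if this holds with $q_0=1$, $q_1\ge n/\mathrm{polylog}(n)$, and $S_0=O(\log n)$.

**Theorem 4.2.** *A problem that is $(r,D)$-decomposable on $[q_0,q_1]$ has a fork-join algorithm with CAS that allocates no heap memory and is deterministic if $\mathrm{Reduce}$ is. Every execution satisfies the following bounds.*

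1. *The work is $O(n+q_1r+W^*)=O(nr)$, where $W^*$ is the total work of the calls to $\mathrm{Reduce}$ that the algorithm runs or simulates.*
2. *The span is $O((n/q_1)D)+\mathrm{polylog}(n)$.*
3. *The auxiliary space is $O(S_0+\log n)$ if the width is $1$, and $O(q_0r)+P\,\mathrm{polylog}(n)$ if the width is $P$.*

**Corollary 4.3.** *With CAS, every fully decomposable problem has a strong PIP algorithm with $O(nr)$ work, which uses $P\,\mathrm{polylog}(n)$ auxiliary space at width $P$.*

Taking $q_0=q_1=n^{1-\epsilon}/r$ recovers the work, span, and sequential space bounds of [10].

The proof has four parts. We turn $\mathrm{Reduce}$ into PRAM steps (Section 4.1), and show how short-lived threads can execute synchronous steps on a tagged buffer (Section 4.2). We then extend this to the untagged input (Section 4.3), and choose the buffer size by doubling (Section 4.4).

### 4.1 From Reductions to PRAM Steps

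The following is the standard level-by-level simulation.

**Lemma 4.4.** *For $p\le q$, a $p$-processor PRAM with $O(qr)$ words besides $A$ can carry out a legal execution of $\mathrm{Reduce}(q)$. If this execution has work $\omega$, then the PRAM takes $O(\omega/p+DL)$ steps.*

*Proof.* Keep the ready threads in an array. On each level, execute one instruction of each of them, in groups of $p$.

Within a group, order the reads first, then the writes with the winning write last, and then the CAS instructions. Among the CAS instructions on one location, order first those that would leave its current value unchanged. The others elect a winner by writing their processor numbers to the location and reading it back. The winner stores its new value, and the rest fail. This is a legal order, and it takes $O(1)$ steps.

A finishing child sets its own flag in its parent's record, and the parent becomes ready when both flags are set. Scans allocate memory, without reuse, and build the next array. A level with $a$ threads thus takes $O(a/p+L)$ steps. An instruction on any level after the first has a predecessor on the previous level, so there are at most $D$ levels. ∎

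### 4.2 Executing Steps with Short-Lived Workers

A *lane program* has $M$ lanes and a *buffer* of cells, each holding half a word. In step $t=1,2,\dots$, every lane runs a sequential *task*, which is given $t$ and the lane number. A task may do the following.

- It may read and write buffer cells. No cell is both read and written in the same step. Among the writes to one cell, an arbitrary one wins.
- It may *fetch* half of a word outside the buffer, or a random number, into a buffer cell. This counts as a write to the cell, and the value is not otherwise used in this step.
- It may issue a *request* $(x,a,a')$, which stands for $\mathrm{CAS}(A[x],a,a')$ with the result discarded.

The *length* $\ell_t$ of step $t$ is the maximum number of instructions in one of its tasks. A CAS for a request is *pending* if its step has ended and it is still going to be performed.

**Lemma 4.5.** *There are $h,\lambda=\mathrm{polylog}(n)$, depending only on $n$, with the following property. Let $k$ be a power of two with $M=16kL\le n$. A lane program can be executed by $N\le n$ sequential workers with distinct numbers in $[n]$, using one word per buffer cell and $O(M)$ further shared words, so that every execution satisfies the following.*

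**(a)** *The steps act on the buffer in order and as specified. A fetch from memory returns a value that its source held during the step.*

**(b)** *Every request is performed at least once during its step, and possibly again during or after it. There are $2M$ hazard slots outside the buffer. As long as a CAS is pending, its pair $(x,a)$ stays in one fixed slot.*

**(c)** *Each worker executes at most $h+O(d\max_t\ell_t)$ instructions. The total work is $Nh+O(M\sum_t\ell_t)$, summed over the steps that have begun.*

**(d)** *If the width is at most $k$, then at most $\lambda M$ workers start during any one step.*

Parts (a)–(c) hold at every width. We describe the workers first, and then prove the lemma.

**Counters and epochs.** The lanes are the leaves of a complete binary tree. A node $v$ has $|v|$ leaves below it and a counter $C[v]$, initially zero. If $v$ is internal, it also has children $v_0,v_1$ and a word $F[v]$.

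The current step is $t=\lfloor C[\mathrm{root}]/M\rfloor+1$, and we write $\mathrm{rem}(v)=t|v|-C[v]$. Let $u$ be the power of two with $u/2\le\mathrm{rem}(\mathrm{root})<u$. The pair $e=(t,u)$ is the current *epoch*, which we encode as a positive integer that increases with $C[\mathrm{root}]$. A step has at most $\log_2M+1$ epochs.

There are $2M$ *tickets*. Each is a word marked free or held, and owns one hazard slot. Tickets and the words $F[v]$ carry an epoch as a tag, and each buffer cell carries a step as a tag. Initially all tags and slots are zero, and all tickets are free.

```
Worker(i):
  read C[root] to get the epoch e = (t, u);   U ← max(u, 16k)
  for each δ in [d]:
    y ← Γ(i, δ) mod U;   read ticket y
    if it is free, has tag < e, and a CAS to (e, held) succeeds:
      Traverse(y mod u);   write (e, free) to ticket y

Traverse(ρ):
  v ← root
  while v is internal:
    twice: read F[v]; if its tag is < e, try to CAS it to (e, rem(v0))
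    read the value f in F[v]
    if ρ < f then v ← v0 else (v, ρ) ← (v1, ρ − f)
  run the task of lane v for step t;   CAS(C[v], t − 1, t)
  for each proper ancestor v of this leaf, bottom-up:
    twice: read C[v], then C[v0] and C[v1]; try to CAS C[v] to the children's sum
```

A worker *starts* at its first read, and belongs to the epoch that it reads. We call the initial value of $\rho$ the *rank* of a traversal, and one run of a task a *copy*. Workers that find the program halted run no tasks. Three rules complete the description.

1. After every shared access above, including those in tasks, the worker rereads $C[\mathrm{root}]$. If the epoch has changed, it frees any ticket that it holds and terminates.
2. To write a buffer cell, the worker reads it. If the tag is less than $t$, it tries one CAS to install the new value with tag $t$.
3. Before the CAS for a request $(x,a,a')$, the worker writes $(x,a)$ to the hazard slot of its ticket.

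*Proof of Lemma 4.5.* An update of $C[v]$ reads the children after it reads $C[v]$. By induction over time, counters never decrease, and $C[v]\le C[v_0]+C[v_1]$. No leaf exceeds $t$ before step $t$ ends. Hence step $t$ ends only after every leaf has been raised to $t$, and so only after a complete copy of each of its tasks has run. During the step,
$$\mathrm{rem}(v)\ \ge\ \mathrm{rem}(v_0)+\mathrm{rem}(v_1),\tag{1}$$
and all of these quantities are nonnegative and nonincreasing.

*Part (a).* We use induction on $t$, with the added claim that no buffer write succeeds after its step ends. By Rule 1, a copy acts only on values read during its step. The cells that it reads do not change in this step, so all copies of a task follow the same path, with the same addresses and requests.

Consider a cell that some task writes in step $t$. A complete copy either finds tag $t$, installs it, or loses its CAS to another write. By induction, that other write also belongs to step $t$. So the cell receives tag $t$ before the step ends, and it does so exactly once. Any later CAS of step $t$ on this cell expects a smaller tag and fails.

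*Part (b).* A complete copy performs every request of its task. If a CAS is performed after its step, then the check just before it succeeded during the step. The slot was written before that check. The worker still holds the ticket, so the slot is unchanged until the CAS is performed.

*Part (c).* Every claim raises the tag of a ticket, so the workers of one epoch claim each ticket at most once. The number of traversals for one step is therefore at most
$$\sum_u\max(u,16k)\ \le\ 4M+16k(\log_2M+1)=O(M).$$
Each runs one task, with constant overhead per instruction. Outside of tasks, a worker makes $d$ evaluations of $\Gamma$ and executes $O(dL)$ other instructions. We let $h$ bound this cost.

*Part (d).* Fix an epoch $e=(t,u)$, and consider only times within it. We need three facts.

First, all traversals of this epoch see the same value $f$ at a node $v$. A CAS on $F[v]$ from an earlier epoch expects a value read before $e$ began. Since tags increase, it can succeed only as the first change to $F[v]$ during $e$. Two failed attempts imply two changes, so in all cases the tag is $e$ after the two attempts. The word then stays fixed for the rest of the epoch, and we say that $v$ is *frozen* at $f$.

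Second, after a worker's two attempts to update $C[v]$, this counter is at least the value that $C[v_0]+C[v_1]$ had when the first attempt began. This is clear if an attempt succeeds. Otherwise, the two attempts read values $c_1<c_2$, and another worker raised the counter from $c_2$. That worker read $c_2$, and then the children, after our read of $c_1$.

Third, completed traversals with distinct ranks make distinct progress. Put $R(\mathrm{root})=u$. When $v$ is frozen at $f$, put $R(v_0)=f$ and $R(v_1)=R(v)-f$. We claim that $\mathrm{rem}(v)\le R(v)$ from the time $R(v)$ is defined. This holds at the root. When the worker that froze $v$ read $f=\mathrm{rem}(v_0)$, the value $R(v)$ was already defined, and (1) gave $f+\mathrm{rem}(v_1)\le R(v)$. This proves the claim for both children. It also shows that $0\le f\le R(v)$, so exactly $R(v)$ of the $u$ ranks are routed to $v$.

Let $X(v)$ be the set of ranks for which some traversal of this epoch has finished updating $C[v]$. We show by induction on the height of $v$ that, whenever $R(v)$ is defined,
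$$\mathrm{rem}(v)\ \le\ R(v)-|X(v)|.\tag{2}$$
If $X(v)$ is empty, this is the previous claim. If $v$ is a leaf and $X(v)$ is nonempty, then $\mathrm{rem}(v)=0$ and $|X(v)|\le R(v)$.

For internal $v$, choose one such traversal for each rank in $X(v)$, and consider the moment when the last of them began updating $C[v]$. At that moment, each of these ranks was in $X(v_0)$ or $X(v_1)$. By induction, $\mathrm{rem}(v_0)+\mathrm{rem}(v_1)$ was then at most $R(v)$ minus the number of these ranks. The second fact gives (2).

Now let the width be at most $k$, and suppose that $\lambda_0M$ workers of epoch $e$ have terminated while the epoch lasts. By Theorem 2.1, their values of $\Gamma$ miss at most $Y/8$ elements of $[Y]$. Each residue modulo $U\le Y$ has at least $Y/(2U)$ preimages. So these workers tried at least $3U/4$ distinct tickets.

A ticket that was tried has been claimed with tag $e$, unless a worker of an earlier epoch held it at some time during $e$. At most $k$ such workers were live when $e$ began, and by Rule 1 each holds at most one ticket during $e$. At most $k$ further tickets belong to traversals that are still running. Hence at least $3U/4-2k\ge5U/8$ tickets have completed traversals.

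Each rank corresponds to $U/u$ tickets, so $|X(\mathrm{root})|\ge5u/8$. By (2), $\mathrm{rem}(\mathrm{root})\le3u/8$, which contradicts $\mathrm{rem}(\mathrm{root})\ge u/2$.

Thus fewer than $\lambda_0M$ workers of an epoch terminate within it, and at most $k$ outlive it. Summing over the epochs of a step proves (d), with $\lambda=O(\lambda_0L)$. ∎

Every completed step needs a worker of its own. All tags and counters are therefore polynomial in $n$, and fit in half a word.

### 4.3 Updating the Input without Tags

A pending CAS would corrupt $A$ if its location returned to the expected value. We prevent this by moving the contents of every endangered location into the buffer, and leaving behind a table index that no pending CAS on that location expects.

**Lemma 4.6.** *Let $p=Ms$, and consider a $p$-processor PRAM whose memory consists of $A$ and $b$ other words. Under guarantees (a) and (b) of Lemma 4.5, a lane program with $O(b+p)$ cells can simulate each PRAM step by $O(1)$ steps of length $O(s)$ and $O(L^2)$ steps of length $O(1)$. Between PRAM steps, if no CAS is pending, one parallel loop of size $O(M)$ makes $A$ equal to the simulated array.*

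*Proof.* Each lane simulates $s$ processors. Their registers and the $b$ words are kept in the buffer, with two cells per word. Results pass through temporary cells, so that no cell is read and written in the same step. Concurrent writers of a buffer word first elect a winner by writing their processor numbers to a companion cell. It remains to handle $A$.

*Forwarding.* The buffer contains a table of $8M$ entries, each either free or holding an address and a value. Location $x$ is *forwarded* if $A[x]$ is the index of an occupied entry whose address is $x$. Its simulated content is then the value in that entry, and otherwise it is $A[x]$. A read thus takes constant time, and no value of $A[x]$ is reserved. We maintain two invariants between PRAM steps.

- **(I1)** If entry $j$ is occupied with address $x$, then $A[x]=j$.
- **(I2)** For every pending CAS with pair $(x,a)$, location $x$ is forwarded and $A[x]\ne a$.

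*Safe steps.* Call a state *quiet* if no pending CAS expects the current content of its location. Call a step *safe* if it begins in a quiet state and each of its requests $(x,a,a')$ satisfies two conditions at that time: $A[x]=a\ne a'$, and no pending CAS on $x$ expects $a'$.

In a safe step, the first successful CAS on a location must belong to this step. By (b), there is one on every requested location. It installs a value that no CAS on that location, old or new, expects. Each requested location therefore changes exactly once, to one of the requested values. No other location changes, and the state is quiet afterward. In particular, $A$ is constant during steps without requests, and we fetch from $A$ only in such steps.

*Writes.* We simulate the writes of a PRAM step to $A$ in three stages. To *collect* means to fetch all hazard slots, in a step without requests. By (b), the resulting set of at most $2M$ pairs includes the pair of every CAS that is still pending. Any other pairs in it are harmless.

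1. **Write.** A write to a forwarded location goes to its table entry. A write of $a'\ne A[x]$ to any other location $x$ issues the request $(x,A[x],a')$. By (I2), this is safe.
2. **Release.** Collect a set $Z$. For each occupied entry $j$ whose address $x$ does not occur in $Z$, let $a'$ be its value. Issue $(x,j,a')$ if $a'\neq j$, and free the entry. This is safe because no CAS on $x$ is pending. By (I1), occupied entries have distinct addresses, so at most $2M$ of them remain.
3. **Forward.** Collect a new set $Z'$. For each address $x$ in $Z'$ that is not forwarded, choose a free entry $j_x$ that differs from $A[x]$ and from every $a$ with $(x,a)\in Z'$. Choose different entries for different addresses. Store $x$ and $A[x]$ in entry $j_x$, and issue $(x,A[x],j_x)$. This is safe by the choice of $j_x$.

To make the choice in Stage 3, give an address that occurs $z$ times in $Z'$ its own $z+2$ free entries as candidates. At most $6M$ entries are needed, and at least $6M$ are free. At most $z+1$ of the candidates of this address are forbidden, so one of them can be used.

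Stages 2 and 3 preserve the simulated contents, and (I1) holds after each stage. A CAS that is pending after Stage 3 either has its pair in $Z'$ or was issued in that stage. In both cases its location is forwarded. The state is also quiet, so (I2) holds.

Stage 1 takes $O(1)$ steps of length $O(s)$. Stages 2 and 3 consist of a constant number of sorts, scans, and parallel binary searches on $O(M)$ records. They take $O(L^2)$ steps of length $O(1)$. Finally, when nothing is pending, we restore $A$ by writing the value of each occupied entry to its address. ∎

### 4.4 The Algorithm

Let $c_0$ be a sufficiently large constant, and set
$$s=c_0\,r\,h\,\lambda\,L^3,\qquad N=\lceil n/(hL)\rceil .$$
These definitions are not circular, since $h$ and $\lambda$ do not depend on $s$. For a power of two $k$, set
$$M=16kL,\qquad p=Ms,\qquad q(k)=pDL .$$
Then $q(k)=k\cdot q(1)$, and $q(1)=\mathrm{polylog}(n)$.

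```
1  parallel for i ← 1 to ⌈n/q0⌉:
2    if one CAS acquires the lock: Reduce(q0); release the lock
3  k ← the smallest power of two with q(k) ≥ q0
4  while the remaining size is positive and q(k) ≤ q1:
5    Phase(k);   k ← 2k
6  while the remaining size is positive: Reduce(q1)
```

The lock is a word in the root's frame. An iteration that fails to acquire it does nothing.

$\mathrm{Phase}(k)$ uses the lane program that calls $\mathrm{Reduce}(q(k))$ on $p$ simulated processors until the remaining size is zero, as given by Lemmas 4.4 and 4.6. The root allocates and initializes $O(q(k)r)$ words on its stack, and runs $N$ workers in a parallel loop.

After the join, the root completes the call in progress, if there is one. It reruns the current step and then runs the following steps, each as a parallel loop over the lanes that writes by Rule 2. This supplies one complete copy of every task, so the proofs of Lemma 4.5(a) and (b) still apply. No CAS is pending after a join, so the root can then restore $A$ and free the memory.

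*Proof of Theorem 4.2.* **Correctness.** The lock makes the calls on Line 2 mutually exclusive. By Lemmas 4.4–4.6, each phase has the effect of a sequence of complete calls, at every width. The algorithm thus performs calls with batch sizes in $[q_0,q_1]$ until the remaining size is zero.

**Work.** There are $O(L)$ phases, so the terms $Nh$ in Lemma 4.5(c) sum to $O(n)$. The buffer sizes grow geometrically, so initialization takes $O(q_1r)$ work in total.

Since $s\ge L^2$, the tasks for one PRAM step cost $O(Ms)=O(p)$, including all duplicate copies. A simulated call of work $\omega$ therefore costs $O(\omega+pDL)=O(\omega+q(k))$. Every call except the last removes a full batch, so the batch sizes sum to at most $n+q_1$. The total work is $O(n+q_1r+W^*)$, and $W^*\le(n+q_1)r$.

**Span.** Lines 1–2 have span $O(L+D)$. In a phase, initialization and the loop of workers have span $O(L+h+ds)$. Completing one call takes $O(q(k)r/p+DL)=O(rDL)$ PRAM steps, each of span $O(s+L^3)$. All phases together thus have polylogarithmic span. Line 6 has span $O((n/q_1)D)$.

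**Space.** At width $1$, every iteration of Line 2 acquires the lock. The problem is then solved before any phase begins, using $O(S_0+\log n)$ words.

Now let the width be $P$. We claim that $\mathrm{Phase}(k)$ solves the whole problem if $k\ge P$. Its lane program makes at most $\lceil n/q(k)\rceil$ calls, each of $O(q(k)r/p)$ PRAM steps, so it has $O(nrL^2/p)$ steps. By Lemma 4.5(d), the number of workers that start before it halts is at most
$$\lambda M\cdot O\!\left(\frac{nrL^2}{Ms}\right)=O\!\left(\frac{n}{c_0hL}\right).$$
This is less than $N$ when $c_0$ is large enough, which proves the claim.

It follows that $k$ is doubled only when $k<P$. Its initial value has $q(k)\le\max(2q_0,q(1))$, so throughout the execution
$$q(k)\le2q_0+2P\,q(1).$$
A phase allocates $O(q(k)r)$ words. Line 6 makes a call only if $q_1<q(k)$, so the same bound covers that call. On Line 2, at most one call is active, and it uses at most $q_0r$ words. All other frames lie on at most $P$ paths of the fork tree, with $\mathrm{polylog}(n)$ words on each path. The total is $O(q_0r)+P\,\mathrm{polylog}(n)$. ∎

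### 4.5 Randomized Reductions

Theorem 4.2 holds for every outcome of any random choices in $\mathrm{Reduce}$. However, different copies of a task draw different numbers, and a scheduler that sees these numbers could choose among them. We call a scheduler *value-oblivious* if it depends on the random numbers only through the instructions executed and the addresses accessed so far. A work-stealing scheduler does not inspect the data, and so is of this kind.

**Lemma 4.7.** *Suppose that $\mathrm{Reduce}$ draws uniform integers from ranges that fit in half a word. Under a value-oblivious scheduler, the numbers that it receives in one lane step are independent and uniform, conditioned on the history before that step.*

*Proof.* During step $t$, a drawn number is only offered as the new value of a buffer cell. Each tag is installed in a cell at most once, so the tags alone determine whether a CAS on it succeeds. No task of step $t$ reads the cell, and workers of earlier steps discard what they read. Until step $t$ ends, the instructions, addresses, and schedule are therefore independent of these numbers. The same is then true of the choice of winning copies. ∎

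## 5 Strong PIP Algorithms

In this section, we show that several problems studied in [10] are fully decomposable. Some care is needed, because the batch size changes during a run and the bounds on each call must hold in the worst case. In each case, a batch of size one uses $O(1)$ words. All resulting algorithms use CAS, and take $P\,\mathrm{polylog}(n)$ auxiliary space at width $P$.

We do not treat merging. The algorithm in [10] fixes its chunk size in a preprocessing step, and a work-efficient strong PIP algorithm is given in [12].

### 5.1 Random Permutation

The Knuth shuffle swaps $A[i]$ with $A[H[i]]$ for $i=n,\dots,1$, where $H[i]$ is uniform in $\{1,\dots,i\}$. As in [10, 19], we reproduce the effect of these swaps in parallel. With remaining size $m$ and batch size $q\le m$, we draw $H[i]$ for $m-q<i\le m$.

We first sort the batch by $H[i]$, breaking ties by decreasing $i$. Divide $\{1,\dots,m\}$ into at most $q$ buckets of length at most $\lceil m/q\rceil$, and assign swap $i$ to the bucket containing $H[i]$. In each round, all unplaced swaps write their indices to their buckets. After a join, each winner adds itself to the list of its bucket, and the rest are packed. If all swaps are placed within $L^2$ rounds, we sort each list by insertion sort. Otherwise, we use bitonic sort on the batch. In the worst case, this takes $O(qL^2)$ work and polylogarithmic span.

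Without the fallback, the work is proportional to $q$ plus the number of pairs of swaps that share a bucket. For a swap $j$, the batch has fewer than $j-(m-q)\le jq/m$ swaps $i<j$. Each shares a bucket with $j$ with probability at most $2m/(qj)$. The expected number of pairs is thus at most $2q$.

The expected load of a bucket is at most $4$ if $q\le m/2$, and at most $2\sum_{j\le m}1/j=O(L)$ otherwise. By Chernoff and union bounds, the fallback has probability $O(1/n)$. Sorting therefore takes $O(q)$ expected work.

Now discard the swaps with $H[i]=i$. We know the swaps that touch each location $x$ in execution order: first those with $H[i]=x$, and then swap $x$ if it is present. Create a node $(i,x)$ for each of the two locations $x$ of swap $i$. Its successor is $(i',x')$, where $x'$ is the other location of swap $i$, and $i'$ is the next swap that touches $x'$, if there is one.

These nodes form disjoint lists, each tracing the route of one item. List ranking finds where each route ends. We copy the affected items to scratch space, and then write them to their destinations, in $O(q)$ work.

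We apply Theorem 4.2 with $r=O(L^2)$, $q_0=1$, and $q_1=\lceil n/r\rceil$. By Lemma 4.7, the values $H[i]$ of each batch are independent and uniform given the past. So the output is uniform, and $\mathbb E[W^*]=O(n)$. We obtain the following theorem.

**Theorem 5.1.** *With CAS and a value-oblivious scheduler, there is a strong PIP algorithm that uniformly permutes $n$ arbitrary words in $O(n)$ expected work and worst-case polylogarithmic span.*

Unlike the algorithm of [12], this one stores no information in the order of the elements.

### 5.2 List Contraction and Tree Contraction

**Lists.** The input is a set of doubly linked lists on nodes $1,\dots,n$, with $0$ as the null pointer. Node $x$ has fields $\mathrm{prev}[x]$ and $\mathrm{next}[x]$, and an integer weight $\mathrm{val}[x]$. List ranking replaces each weight by the sum of the weights from the head of the list through $x$. As in [10], the pointers may be overwritten.

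The sequential algorithm makes two sweeps, which we view as one problem of size $2n$. The first sweep splices out $x=n,\dots,1$, adding $\mathrm{val}[x]$ to the weight of the successor of $x$. Afterward, $\mathrm{prev}[x]$ and $\mathrm{next}[x]$ are the nearest nodes of smaller index on the two sides of $x$. Also, $\mathrm{val}[x]$ is the total original weight after $\mathrm{prev}[x]$ through $x$. The second sweep adds $\mathrm{val}[\mathrm{prev}[x]]$ to $\mathrm{val}[x]$ for $x=1,\dots,n$, taking $\mathrm{val}[0]=0$. Our batches produce exactly the sequential state, so their sizes can vary freely.

In the first sweep, a batch of $q$ consecutive indices forms maximal sublists of the current lists. We use list ranking to lay out each sublist in scratch space between its two outside neighbors, which have smaller indices. All nearest smaller values give the new pointers of the batch, and a scan gives the new weights. We then link the two outside neighbors, and add the total weight of the sublist to the right one.

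In the second sweep, let the *parent* of $x$ be $y=\max(\mathrm{prev}[x],\mathrm{next}[x])$. This is its parent in the Cartesian tree of the indices along the list, so the batch induces a binary forest. If $y$ is outside the batch, then $\mathrm{prev}[x]$ is null or already has its answer, and the answer for $x$ follows directly. Otherwise, the answer for $x$ minus the answer for $y$ is

- $\mathrm{val}[x]$, if $y=\mathrm{prev}[x]$;
- $\mathrm{val}[x]-\mathrm{val}[y]$, if $y=\mathrm{next}[x]$, since then $\mathrm{prev}[y]=\mathrm{prev}[x]$.

Sums along root paths complete the batch. Both kinds of batch take $O(q)$ work and polylogarithmic span.

**Trees.** The input is a rooted tree with parent and child pointers, in which every internal node has two children. A *rake* removes a leaf and its parent, puts the sibling in the parent's place, and updates the sibling's constant-size label in constant time. Tree contraction rakes leaves until one node remains. A rake never creates a leaf, so one sweep over the node array suffices. A batch consists of the leaves among the next $q$ positions.

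We rake a batch in rounds, adapting the classic method [13]. By symmetry, suppose that at least half of its remaining leaves are left children. Link two of these leaves when their parents are adjacent. The lower parent must be the right child of the upper one, so the links form disjoint chains.

We rank the chains, and rake the leaves in odd positions. No two removed parents are adjacent, and no right leaf is removed. Hence the sibling and the grandparent of every raked leaf survive. The rakes write to distinct fields, and can run in parallel.

Each round removes at least a quarter of the remaining batch leaves. We pack the rest, and repeat until none is left or the tree is a single node. This takes $O(q)$ work and polylogarithmic span. Corollary 4.3 gives the following theorem.

**Theorem 5.2.** *With CAS, there are deterministic strong PIP algorithms with $O(n)$ work for contracting and ranking doubly linked lists, and for contracting full binary trees with parent and child pointers. The algorithms overwrite the pointers.*

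### 5.3 Filter

We keep the length of the output so far in a control word. As in [10], a call packs the retained elements among the next $q$ into scratch space, and appends them to the output at the front of the array. This takes $O(q)$ work and $O(\log n)$ span for every $q$. It preserves the order, and never overwrites an unread element.

**Theorem 5.3.** *With CAS, there is a deterministic strong PIP algorithm with $O(n)$ work for stable filter with a constant-time predicate.*

## 6 Conclusion

We showed that, with CAS, the Decomposable Property yields polylogarithmic span and logarithmic sequential space together, provided that the problem is fully decomposable. The conversion preserves the work, and its space grows linearly with the concurrency of the execution, up to polylogarithmic factors. We do not know whether a general conversion is possible without CAS, or for which problems its space can be reduced to $O(P\log n)$.

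## References

[1] D. Alistarh, M. A. Bender, S. Gilbert, and R. Guerraoui. How to allocate tasks asynchronously. *FOCS*, 2012.

[2] R. J. Anderson and G. L. Miller. Deterministic parallel list ranking. *Algorithmica*, 1991.

[3] N. Ben-David, G. E. Blelloch, and Y. Wei. Lock-free locks revisited. *PPoPP*, 2022.

[4] O. Berkman, B. Schieber, and U. Vishkin. Optimal doubly logarithmic parallel algorithms based on finding all nearest smaller values. *J. Algorithms*, 1993.

[5] G. E. Blelloch, J. T. Fineman, Y. Gu, and Y. Sun. Optimal parallel algorithms in the binary-forking model. *SPAA*, 2020.

[6] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM*, 1999.

[7] P. Briggs and L. Torczon. An efficient representation for sparse sets. *ACM LOPLAS*, 1993.

[8] B. S. Chlebus and D. R. Kowalski. Cooperative asynchronous update of shared memory. *STOC*, 2005.

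[9] M. T. Goodrich and V. Sridhar. Raiders of the lost log: Synchronous parallel in-place models and algorithms. arXiv:2606.15969, 2026.

[10] Y. Gu, O. Obeya, and J. Shun. Parallel in-place algorithms: Theory and practice. *APOCS*, 2021. arXiv:2103.01216.

[11] T. L. Harris, K. Fraser, and I. A. Pratt. A practical multi-word compare-and-swap operation. *DISC*, 2002.

[12] C. Hutton and A. Melrod. Encoding schemes for parallel in-place algorithms. arXiv:2503.06999, 2025.

[13] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[14] P. Jayanti. f-arrays: Implementation and applications. *PODC*, 2002.

[15] P. C. Kanellakis and A. A. Shvartsman. Efficient parallel algorithms can be made robust. *Distributed Computing*, 1992.

[16] W. Kuszmaul and A. Westover. In-place parallel-partition algorithms using exclusive-read-and-write memory. arXiv:2004.12532, 2020.

[17] C. Martel, A. Park, and R. Subramonian. Work-optimal asynchronous algorithms for shared memory parallel computers. *SIAM J. Comput.*, 1992.

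[18] M. M. Michael. Hazard pointers: Safe memory reclamation for lock-free objects. *IEEE TPDS*, 2004.

[19] J. Shun, Y. Gu, G. E. Blelloch, J. T. Fineman, and P. B. Gibbons. Sequential random permutation, list contraction and tree contraction are highly parallel. *SODA*, 2015.

[20] Y. Tang. Improving the space-time efficiency of processor-oblivious matrix multiplication algorithms. arXiv:1911.05328, 2019.

[21] A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.
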